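\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A short proof of the null limit of a grouped calibration test\\ that needs no rate on the number of groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The EDGE test for logistic regression projects grouped residuals onto a few calibration shapes.
Ebrahim, Hussein and El-Kotory obtain its weighted chi-squared limit by a random-cell argument when
the number of groups $G$ is fixed, and by a separate six-step argument when
$G/\sqrt{\log n}\to\infty$. We prove both limits with one argument in three steps, whose only tail
bound beyond Markov's inequality is Hoeffding's. The weights of the statistic are compared with a
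population step function in mean square, so there is no smoothing, no second-order remainder and no
need for the two to be uniformly close. For groups of equal frequency the limit holds whenever
$G\to\infty$, however slowly, and down to one record a group. The proof also allows rounded group
sizes under a balance condition that the default partition satisfies. An example shows that
unrestricted rounding can change the limit.
\end{abstract}

\section{Introduction}\label{sec:intro}

A grouped calibration test uses the outcomes twice. They determine the fitted risks, and through
them the groups, and they are then counted within those same groups. If the groups and their
variances were given in advance, the null distribution would follow at once from the central limit
theorem. The work lies in showing that the first use of the outcomes does not disturb the second.

For a fixed number of groups this is classical. Hosmer and Lemeshow \cite{HL} relied on the
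random-cell theory of Moore and Spruill \cite{MS}. Pollard \cite{Pollard} treated general
data-dependent cells by empirical processes, an approach that Delgado and Raiola \cite{DR} follow
for regression models. Surjanovic, Lockhart and Loughin \cite{SLL} used the residual process of
Stute and Zhu \cite{SZ}. For many small groups, Ebrahim, Khattab and El-Kotory \cite{EKE} give
normal limits for the unprojected statistic, with grouping on the fitted risk allowed in special
cases.

The closest work is that of Ebrahim, Hussein and El-Kotory \cite{EDGE}, whose EDGE statistic
projects the $G$ grouped residuals onto $d$ shapes. Their main theorem, Theorem~2 there, says that
the null limit is the same for all partitions with $G/\sqrt{\log n}\to\infty$. Its proof rewrites
the statistic with smooth weights, bounds a second-order remainder, and shows that the weights are
uniformly close to population weights; the rate is needed for this last comparison. Their Theorem~1,
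for fixed $G$, has a different proof.

We leave the weights as the step function they are. A record that the fit moves across a boundary
may then change its weight appreciably, but few records cross any one boundary, and the jumps at all
the boundaries have a bounded sum. The weights are therefore close to population weights on average,
at a rate that does not involve $G$, and this is enough. The contributions are:
\begin{enumerate}
\item \textbf{One elementary proof of both limits.} It takes three steps and uses no result from
\cite{EDGE}, from random-cell theory or from the weak convergence of processes.
\item \textbf{Fewer conditions.} The rate on $G$ is removed. So are the continuity and the lower
bound asked of the density of the linear predictor, and all conditions at coefficients other than
the true ones.
\item \textbf{An account of rounding.} When $G$ does not divide $n$ the groups cannot be exactly
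equal. We give a condition under which this is harmless, and an example in which it is not.
\end{enumerate}
Section~\ref{sec:test} states the theorems and Section~\ref{sec:why} explains the argument.
Section~\ref{sec:round} gives the example and Section~\ref{sec:discuss} compares the two proofs.
All proofs are in Appendix~\ref{app}.

\section{The test statistic}\label{sec:test}

\subsection{Grouped residuals and the basis}

The records $(x_i,y_i)\in\mathbb R^p\times\{0,1\}$ are independent and identically distributed.
Under the null hypothesis $\Pr(y_i=1\mid x_i)=\pi_i=\expit(\eta_i)$ with $\eta_i=x_i^\top\beta$.
Hats denote values at the maximum-likelihood estimate $\hat\beta$, and
$v(t)=\expit(t)\{1-\expit(t)\}$. Rank the records by $\hat\eta_i$, breaking ties by index, and cut
the ranking into $G=G_n\le n$ consecutive groups of non-random sizes $n_1,\dots,n_G$. Put
\[
 V_g=\sum_{i\in g}v(\hat\eta_i),\qquad r_g=V_g^{-1/2}\sum_{i\in g}(y_i-\hat\pi_i).
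\]
For shapes $\varphi:[0,1]\to\mathbb R^d$, let $Z$ have rows $\varphi(q_g)^\top$, where
$q_g=(g-\frac12)/G$ is the position of group $g$. The statistic of \cite{EDGE} and the covariance
used for its reference distribution are
\begin{equation}\label{eq:S}
 S=r^\top Z(Z^\top Z)^{-1}Z^\top r,\qquad \Omega=I_G-U(X^\top WX)^{-1}U^\top ,
\end{equation}
where $X^\top WX=\sum_iv(\hat\eta_i)x_ix_i^\top$ and $U$ has rows
$V_g^{-1/2}\sum_{i\in g}v(\hat\eta_i)x_i^\top$.

The groups of \cite{EDGE} have equal frequency $m=n/G$. We allow, more generally, sizes that differ
by at most one and are \emph{balanced}, meaning that
\begin{equation}\label{eq:bal}
 \Delta_n=\frac1G\sum_{g=1}^G\Bigl(\frac{n_g}{m}-1\Bigr)^2=o\Bigl(\frac1{\log n}\Bigr).
\end{equation}
Equal groups have $\Delta_n=0$, whatever their size. In general $\Delta_n=\theta(1-\theta)/m^2$,
where $\theta$ is the fractional part of $m$. So \eqref{eq:bal} also holds whenever
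$m/\sqrt{\log n}\to\infty$, in particular for fixed $G$. It holds for the default partition
$G=\max(10,\lceil n/25\rceil)$ of \cite{EDGE}, for which $m=25+O(1/n)$ and $\Delta_n=O(1/n)$.

\subsection{The null distribution}

The theorems are numbered as in \cite{EDGE}, to which their limits are due. The conditions are
listed in Appendix~\ref{app}. Write $F$ for the distribution function of $\eta=x^\top\beta$ and
$J_0=\E[v(\eta)xx^\top]$, and let the $\chi^2_{1,j}$ be independent chi-squared variables on one
degree of freedom.

\begin{theorem}[Fixed partition]\label{thm:fixed}
Under the null hypothesis and (A1)--(A4), $\Omega$ converges in probability to a matrix $\Omega_0$,
and $r\rightsquigarrow N(0,\Omega_0)$. If $Z$ is any basis matrix that equals, or converges in
probability to, a fixed $Z_0$ of rank $d$, then
$S\rightsquigarrow\sum_{j=1}^d\lambda_j\chi^2_{1,j}$, where the $\lambda_j\in[0,1]$ are the
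eigenvalues of $(Z_0^\top Z_0)^{-1}Z_0^\top\Omega_0Z_0$.
\end{theorem}

\begin{theorem}[Growing partition]\label{thm:grow}
Let the components of $\varphi$ be Lipschitz and linearly independent. Let $G_n\to\infty$ with
$G_n\le n$, the groups being of equal frequency or, more generally, balanced. Under the null
hypothesis, (A2), (A3) and (A4$^*$),
\[
 S\rightsquigarrow\sum_{j=1}^d\lambda_j\chi^2_{1,j},
\]
where the $\lambda_j\in[0,1]$ are the eigenvalues of $M^{-1}\Sigma$ and
\begin{equation}\label{eq:limit}
 \Sigma=M-KJ_0^{-1}K^\top,\qquad M=\int_0^1\varphi\varphi^\top,\qquad
 K=\E\bigl[\varphi(F(\eta))\sqrt{v(\eta)}\,x^\top\bigr].
\end{equation}
The $\lambda_j$ do not depend on the sequence $G_n$, and the eigenvalues of
$(Z^\top Z)^{-1}Z^\top\Omega Z$ converge to them in probability.
\end{theorem}

Conditioning on $F(\eta)$ shows that $K$ is the matrix written $\int_0^1\varphi\kappa^\top$ in
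\cite{EDGE}. Bases computed from the mean fitted risk of each group are covered in
Appendix~\ref{app:bases}.

\section{Why the fitted groups do no harm}\label{sec:why}

Give each record of group $g$ the weight $\hat w_i=\varphi(q_g)/\sqrt{V_g/m}$. Then, exactly,
\begin{equation}\label{eq:T}
 S=T^\top(Z^\top Z/G)^{-1}T,\qquad
 T=\frac{Z^\top r}{\sqrt G}=\frac1{\sqrt n}\sum_{i=1}^n\hat w_i(y_i-\hat\pi_i).
\end{equation}
The weights depend on the errors $\varepsilon_i=y_i-\pi_i$ that they multiply. The next lemma says
when such a dependence can be ignored.

\begin{lemma}[Selection from a short list]\label{lem}
Let $\mathcal H_n$ be a set of at most $n^k$ vectors in $\mathbb R^n$ that is determined by the
covariates, with $k\ge1$ fixed. Let $\hat h\in\mathcal H_n$ be chosen using the outcomes. Under the
null hypothesis, if $n^{-1}\sum_i\hat h_i^2=o_p(1/\log n)$, then
$n^{-1/2}\sum_i\hat h_i\varepsilon_i=o_p(1)$.
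\end{lemma}

We apply it to the difference between the fitted weights and population weights $w_i$. Step~1 shows
that this difference has mean square $O_p(\Delta_n+n^{-1/4})$. Step~2 observes that a linear
predictor can rank $n$ records in at most $n^{2p}$ ways, so that the list is short. Step~3 is the
ordinary central limit theorem.

The choice of $w_i$ is what removes the rate. A smooth population weight differs from $\hat w_i$ by
about $1/G$ for a typical record, and the lemma would then ask for $G/\sqrt{\log n}\to\infty$. A
population weight with the same steps as $\hat w_i$ has no such error.

The ingredients are standard. Counting configurations and applying an exponential bound to each is
the device of Vapnik and Chervonenkis \cite{VC}, and linear rankings were counted by Cover
\cite{Cover}. Step~1 uses the area identity between quantile and distribution functions
\cite{Vallender}. Its split into records near a boundary and records that move far is the margin
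argument of plug-in classification, as in \cite{AT}.

\section{Groups that cannot be equal}\label{sec:round}

One might read ``equal frequency'' as permitting any sizes that differ by at most one. On that
reading the growing-partition theorem is false, even under all the other conditions of \cite{EDGE},
so some restriction on rounding is needed.

\begin{proposition}[Unrestricted rounding]\label{prop}
Let $x=(1,z)^\top$ with $z$ uniform on $[-1,1]$, let $\beta=(0,1)^\top$, and take $d=1$ and
$\varphi(u)=\sqrt{v(2u-1)}$. With $G_n=n$, $S\to0$ in probability. With $n$ a multiple of three,
$G_n=2n/3$ and group sizes $1,2,1,2,\dots$,
\[
 S\rightsquigarrow\frac{3-2\sqrt2}{6}\,\chi^2_1 .
\]
\end{proposition}

These are the sizes obtained by placing rank $R$ in group $\lceil GR/n\rceil$. The example does not
affect the two partitions recommended in \cite{EDGE}, ten groups and the default, since both are
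balanced.

\section{Discussion}\label{sec:discuss}

\subsection{What the shorter proof leaves out}

The central limit theorem and the correction for fitting are common to our proof and that of
\cite{EDGE}; they form Step~3. The passage to smooth weights and the second-order remainder are gone,
because \eqref{eq:T} is exact and $V_g^{-1/2}$ is never expanded about the true coefficients. The
uniform comparison of weights is replaced by a comparison on average, which needs only Markov's
inequality. The separate argument for fixed $G$ is gone too, because the three steps do not
distinguish the two cases.

This comparison rests on the outline of the six steps in the appendix of \cite{EDGE}; we have not
seen the supplement that carries them out. The factor $\sqrt{\log n}$ suggests that a bound like
Lemma~\ref{lem} is used there as well, and we claim no novelty for that lemma.

\subsection{Limitations and further work}

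As in \cite{EDGE}, the number of covariates is fixed and the true risks stay away from zero and one.
For unequal groups, \eqref{eq:bal} is sufficient and Proposition~\ref{prop} shows that it cannot
simply be dropped. We do not know whether it can be relaxed to $\Delta_n\to0$. The question does not
arise for groups of equal frequency.

\appendix
\section{Assumptions and proofs}\label{app}

\paragraph{Assumptions}
\textbf{(A1)} $G$ is fixed and the group sizes differ by at most one.
\textbf{(A2)} $\E|x|^2<\infty$ and $J_0$ is positive definite, and the estimator has the usual
expansion $\sqrt n(\hat\beta-\beta)=J_0^{-1}n^{-1/2}\sum_ix_i\varepsilon_i+o_p(1)$.
\textbf{(A3)} $|\eta|\le L$ for a constant $L$.
\textbf{(A4)} $F$ is continuous and has a positive density, that is, a finite positive derivative, at
its quantiles of orders $1/G,\dots,(G-1)/G$.
\textbf{(A4$^*$)} $\eta$ has a bounded density.
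The first four are the conditions of \cite{EDGE}, and the last is a part of condition (A4$'$) there.

\paragraph{Notation}
The Euclidean norm is $|\cdot|$, and $C$ denotes constants free of $n$ and $G$. The function $v$ is
positive and $1$-Lipschitz. Let $Q$ be the quantile function of $F$. Since $F$ is continuous,
$\xi_i=F(\eta_i)$ is uniform and $\eta_i=Q(\xi_i)$ almost surely. Put $a_g=(n_1+\dots+n_g)/n$ and
$A_g=(a_{g-1},a_g]$, and write $\av h_g$ for the mean of a function $h$ over $A_g$. Note that
$\frac12\le n_g/m\le2$, so that $A_g$ has length at most $2/G$, and that
$|a_g-g/G|\le\sqrt{\Delta_n}$ by the Cauchy--Schwarz inequality.

\subsection{Proof of Lemma~\ref{lem}}

Given the covariates, the $\varepsilon_i$ are independent and centred, and each lies in an interval
of length one. For a vector $h$ determined by the covariates and $t>0$, Hoeffding's inequality
\cite[Theorem~2]{Hoeffding} therefore gives
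\[
 \Pr\Bigl(\Bigl|\sum_ih_i\varepsilon_i\Bigr|>t\sqrt n\Bigm|x_1,\dots,x_n\Bigr)
 \le2\exp\Bigl(-2nt^2\Big/\sum_ih_i^2\Bigr).
\]
This is at most $2n^{-2k}$ when $n^{-1}\sum_ih_i^2\le t^2/(k\log n)$. The sum over all such
$h\in\mathcal H_n$ is at most $2n^{-k}$, and $\hat h$ is one of them with probability tending to
one. \qed

\subsection{Proof of Theorems~\ref{thm:fixed} and~\ref{thm:grow}}

We treat the two cases together, with $\varphi$ any Lipschitz function. The population weights are
\[
 w_i=f_n(\xi_i),\qquad\text{where } f_n=c_g=\varphi(q_g)\big/\sqrt{\av{v\circ Q}_g}\ \text{ on }A_g .
\]
The step function $f_n$ is non-random and bounded uniformly in $n$. Its jumps have a bounded sum,
and little probability lies near any one of them:
\begin{equation}\label{eq:jumps}
 \sum_{g<G}|c_{g+1}-c_g|\le C,\qquad
 \max_{g<G}\Pr\bigl(|\eta-Q(a_g)|\le n^{-1/4}\bigr)=O(n^{-1/4}).
\end{equation}
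The first bound holds because $\varphi$ is Lipschitz, $v\circ Q$ is bounded away from zero, and, $Q$
being monotone, $|\av{v\circ Q}_{g+1}-\av{v\circ Q}_g|\le\av Q_{g+1}-\av Q_g$, which sums to at most
$2L$. The second is immediate under (A4$^*$). Under (A1) and (A4) it holds because $F$ is
differentiable at $Q(g/G)$ and, the derivative being positive, $Q(a_g)=Q(g/G)+O(1/n)$.

Let $e_i=|\hat\eta_i-\eta_i|\le|x_i|\,|\hat\beta-\beta|$. A finite second moment gives
$\max_i|x_i|=o_p(\sqrt n)$, so by (A2)
\begin{equation}\label{eq:e}
 n^{-1}\sum_ie_i=O_p(n^{-1/2}),\qquad\max_ie_i=o_p(1).
\end{equation}
Inequalities below are asserted on the event that $|\hat\beta-\beta|\le1$, $\max_i|x_i|\le\sqrt n$
and $\max_ie_i\le1$, whose probability tends to one. On it every $V_g/m$ lies between two positive
constants.

\paragraph{Step 1: the weights are close on average}
For $u\in(0,1)$ let $i(u)$ be the record of fitted rank $\lceil nu\rceil$. It belongs to group $g$
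exactly when $u\in A_g$, and averages over records become integrals over $u$. Let $\hat F_n$ and
$F_n$ be the empirical distribution functions of the $\hat\eta_i$ and of the $\eta_i$. Then
$\hat Q(u)=\hat\eta_{i(u)}$ is the quantile function of $\hat F_n$. Computing the area between two
graphs along either axis gives
\begin{equation}\label{eq:area}
 \int_0^1|\hat Q-Q|=\int_{\mathbb R}|\hat F_n-F|
 \le\frac1n\sum_ie_i+\int_{-L}^L|F_n-F|=O_p(n^{-1/2}),
\end{equation}
since $\E|F_n(t)-F(t)|\le n^{-1/2}$ for each $t$. We now compare both $\hat w_{i(u)}$ and $w_{i(u)}$
with $f_n(u)$.

First, $V_g/m=(n_g/m)\av{v\circ\hat Q}_g$, so for $u\in A_g$
\[
 |\hat w_{i(u)}-f_n(u)|\le C\,|n_g/m-1|+C\,\av{|\hat Q-Q|}_g .
\]
As $|\hat Q-Q|\le2L+1$, the square of the left side integrates to at most
$C\Delta_n+C\int|\hat Q-Q|$.

Second, the jump at $a_g$ contributes to $w_{i(u)}-f_n(u)=f_n(\xi_{i(u)})-f_n(u)$ only if $a_g$ lies
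between $\xi_{i(u)}$ and $u$. In that case $Q(a_g)$ lies between $\eta_{i(u)}$ and $Q(u)$. So either
$\eta_{i(u)}$ is within $n^{-1/4}$ of $Q(a_g)$, or $|\eta_{i(u)}-Q(u)|>n^{-1/4}$. Hence
\[
 \int_0^1|w_{i(u)}-f_n(u)|\,du\le\sum_{g<G}|c_{g+1}-c_g|
 \biggl\{\frac{\#\{i:|\eta_i-Q(a_g)|\le n^{-1/4}\}}{n}
 +n^{1/4}\!\int_0^1|\eta_{i(u)}-Q(u)|\,du\biggr\}.
\]
By \eqref{eq:jumps} the counting terms have total expectation $O(n^{-1/4})$. The last integral is at
most $n^{-1}\sum_ie_i+\int|\hat Q-Q|=O_p(n^{-1/2})$. The left side is therefore $O_p(n^{-1/4})$, and
so is the integral of the square, because $f_n$ is bounded. Together the two comparisons give
\begin{equation}\label{eq:close}
 \frac1n\sum_i|\hat w_i-w_i|^2=O_p(\Delta_n+n^{-1/4})=o_p(1/\log n).
\end{equation}

\paragraph{Step 2: the weights come from a short list}
The ranking by $x_i^\top b$, ties included, is determined by the signs in $\{-,0,+\}$ of the
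$\binom n2$ linear forms $(x_i-x_j)^\top b$. Now $N$ linear forms on $\mathbb R^p$ have at most
$(2N+1)^p$ sign patterns. This is clear if $N=0$ or $p=0$. Otherwise, each pattern of the first $N-1$
forms occupies a convex set. A non-zero last form splits that set into at most three parts, and
splits it only if the pattern occurs on its kernel. By induction the count is at most
$(2N-1)^p+2(2N-1)^{p-1}\le(2N+1)^p$. Thus there are at most $n^{2p}$ rankings.

Let $\tilde w_i$ be the weights obtained by keeping the fitted groups but evaluating each $V_g$ at
the point nearest to $\hat\beta$ of the grid $\beta+n^{-2}\{-n^2,\dots,n^2\}^p$. This moves each
linear predictor, hence each $V_g/m$ and each weight, by at most $Cn^{-3/2}$. So \eqref{eq:close} holds
for $\tilde w$, and $n^{-1/2}\sum_i(\hat w_i-\tilde w_i)\varepsilon_i=O_p(1/n)$. Given the covariates,
$\tilde w-w$ is determined by a ranking and a grid point, and so belongs to a list of at most
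$n^{2p}(2n^2+1)^p\le n^{6p}$ members for $n\ge2$. Lemma~\ref{lem}, applied to each of the $d$
coordinates, yields
\begin{equation}\label{eq:swap}
 n^{-1/2}\sum_i(\hat w_i-w_i)\varepsilon_i=o_p(1).
\end{equation}

\paragraph{Step 3: the central limit theorem}
Since $\max_g|a_g-g/G|\to0$, the functions $f_n$ converge almost everywhere. If $G\to\infty$ the
limit is $f=\varphi/\sqrt{v\circ Q}$, with convergence at every continuity point of the monotone
function $Q$. If $G$ is fixed the limit $f$ is defined like $f_n$, with $g/G$ in place of $a_g$. In
both cases $\int|f_n-f|^2\to0$ by bounded convergence. Put
\[
 M=\E[v(\eta)f(\xi)f(\xi)^\top],\qquad K=\E[v(\eta)f(\xi)x^\top],\qquad\Sigma=M-KJ_0^{-1}K^\top .
\]
If $G\to\infty$ these are the matrices in \eqref{eq:limit}, and the Riemann sum $Z^\top Z/G$ tends to
$M$. If $G$ is fixed, $Z^\top Z/G=M$.

The sum $n^{-1/2}\sum_i\{w_i-f(\xi_i)\}\varepsilon_i$ has second moment at most $\int|f_n-f|^2$, so
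\eqref{eq:swap} holds with $f(\xi_i)$ in place of $w_i$. Likewise \eqref{eq:close} gives
$n^{-1}\sum_i|\hat w_i-f(\xi_i)|^2=o_p(1)$. With \eqref{eq:e}, the Cauchy--Schwarz inequality and the
law of large numbers, it follows that for any $t_i$ between $\eta_i$ and $\hat\eta_i$
\begin{equation}\label{eq:K}
 \frac1n\sum_i\hat w_iv(t_i)x_i^\top=\frac1n\sum_if(\xi_i)v(\eta_i)x_i^\top+o_p(1)=K+o_p(1).
\end{equation}
By the mean value theorem, $y_i-\hat\pi_i=\varepsilon_i-v(t_i)x_i^\top(\hat\beta-\beta)$ for some
such $t_i$. Substituting in \eqref{eq:T} and using (A2),
\[
 T=\frac1{\sqrt n}\sum_i\bigl\{f(\xi_i)-KJ_0^{-1}x_i\bigr\}\varepsilon_i+o_p(1)
 \rightsquigarrow N(0,\Sigma),
\]
because the summands are independent and identically distributed with mean zero and covariance
$\Sigma$. In particular $0\preceq\Sigma\preceq M$. At $t_i=\hat\eta_i$ the left side of \eqref{eq:K}
is $Z^\top U/\sqrt{nG}$, and $X^\top WX/n\to J_0$ in probability by \eqref{eq:e}. Hence
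$Z^\top\Omega Z/G\to\Sigma$ in probability.

In Theorem~\ref{thm:grow}, linear independence makes $M$ positive definite. By \eqref{eq:T}, $S$
converges in distribution to the squared length of a $N(0,M^{-1/2}\Sigma M^{-1/2})$ vector, and
diagonalising this covariance gives the stated limit. The last claim follows from
$(Z^\top Z)^{-1}Z^\top\Omega Z\to M^{-1}\Sigma$ in probability.

For Theorem~\ref{thm:fixed}, choose a piecewise linear $\varphi$ with $Z=I_G$. Then $T=r/\sqrt G$
and $M=I_G/G$, so $r\rightsquigarrow N(0,\Omega_0)$ and $\Omega\to\Omega_0$ in probability, where
$0\preceq\Omega_0=G\Sigma\preceq I_G$. For a general basis, Slutsky's theorem gives
$Z^\top r\rightsquigarrow N(0,Z_0^\top\Omega_0Z_0)$, and the same diagonalisation applies. \qed

\subsection{Bases built on the mean fitted risk}\label{app:bases}

This extension is not needed for the theorems. In the setting of Theorem~\ref{thm:grow}, let row $g$
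of $Z$ be $\psi(\bar\pi_g)^\top$, where $\bar\pi_g=\av{\expit\circ\hat Q}_g$ is the mean fitted risk
of the group and $\psi$ is locally Lipschitz on $(0,1)$. In $c_g$ replace $\varphi(q_g)$ by
$\psi(\av{\expit\circ Q}_g)$. Since $\expit$, like $v$, is $1$-Lipschitz, its group means obey the
bounds used for those of $v$ in \eqref{eq:jumps} and in Steps~1 and~2. Step~3 then applies with
$\varphi=\psi\circ\expit\circ Q$, the convergence $Z^\top Z/G\to M$ now holding in probability by
\eqref{eq:area} and $\Delta_n\to0$. The conclusion therefore stands whenever $M$ is nonsingular.

The Stukel and symmetric bases of \cite{EDGE} are of this form. The cubic basis spans the same space
as the centred columns $\bar\pi_g,\bar\pi_g^2,\bar\pi_g^3$. For it, take $\psi(s)=(1,s,s^2,s^3)^\top$
and apply Slutsky's theorem to the column means, which are entries of $Z^\top Z/G$.

\subsection{Proof of Proposition~\ref{prop}}

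Here $\varphi^2=v\circ Q$. So $K$ is the first row of $J_0$, $M=\E v(\eta)$ is its first entry, and
$\Sigma=0$. Theorem~\ref{thm:grow} gives the first claim.

For the second, let $\alpha_i=\sqrt{m/n_g}$, where $g$ is the group of record $i$ in the ranking by
$z$. That ranking depends only on the covariates, and it is the fitted ranking whenever the fitted
slope is positive, an event of probability tending to one. On each successive triple of ranks
$\alpha$ takes the values $\sqrt{3/2},\sqrt{3/4},\sqrt{3/4}$. Their mean $\rho$ and variance
$\sigma^2$ satisfy $\sigma^2=1-\rho^2=(3-2\sqrt2)/6$.

All points of $A_g$ are within $3/n$ of $q_g$, so on that event
$|\hat w_i-\alpha_i|\le C/n+C\av{|\hat Q-Q|}_g$ for $i\in g$. The bound \eqref{eq:area} did not use
balance. Hence $n^{-1}\sum_i(\hat w_i-\alpha_i)^2=O_p(n^{-1/2})$, and Step~2 gives \eqref{eq:swap}
with $\alpha$ in place of $w$. The intercept equation $\sum_i(y_i-\hat\pi_i)=0$ lets us subtract
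$\rho$ from every weight in \eqref{eq:T}. As in Step~3,
\[
 T=\frac1{\sqrt n}\sum_i(\alpha_i-\rho)\varepsilon_i
 -\Bigl\{\frac1n\sum_i(\alpha_i-\rho)v(z_i)x_i^\top\Bigr\}\sqrt n(\hat\beta-\beta)+o_p(1).
\]
The functions $v(z)$ and $zv(z)$ are Lipschitz, and the ranges of $z$ within the triples add up to at
most $2$. Summing triple by triple, the term in braces is $O(1/n)$, and the conditional variance of
the first term is $\sigma^2n^{-1}\sum_iv(z_i)+O(1/n)\to\sigma^2M$ almost surely. Its summands are
bounded, so the Lindeberg theorem, given the covariates, yields $T\rightsquigarrow N(0,\sigma^2M)$.
Since $Z^\top Z/G\to M$, we obtain $S\rightsquigarrow\sigma^2\chi^2_1$. \qed

\end{document}
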